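\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\gl}{\lambda}
\newcommand{\by}{\bar y}
\newcommand{\fm}{\mathfrak m}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{ex}{Example}[section]
\numberwithin{equation}{section}

\begin{document}

\title{\textsf{Constrained Best Approximation with Nonconvex Polynomial
Constraints: Bounded Multipliers and Exact Relaxations off the Cut Locus}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study best approximation from a set $K\subseteq\R^n$ given by
finitely many polynomial inequalities that satisfy the Archimedean condition.
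Neither the polynomials nor $K$ need be convex. Suppose that, on an open set
$U$, best approximations are unique and admit locally bounded Lagrange
multipliers. We show that on each compact subset of $U$ they are computed
exactly by the moment--SOS relaxation of one fixed order. If $K$ has interior
points, the converse holds. No second order condition, strict complementarity
or linear independence is assumed. For $K$ with interior points it follows that
a Lipschitz error bound is equivalent to such exactness near $K$ and, if $K$ is
convex, to such exactness on each bounded set. Abadie's constraint
qualification at every point is not sufficient. The main step concerns $C^2$
programs: at a tilt-stable minimizer with bounded multipliers, the multipliers
can be selected so that the exponential Lagrangian is locally strongly convex,
uniformly for small tilts. This also gives finite convergence of the hierarchy
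for every Archimedean polynomial program whose global minimizers are
tilt-stable and satisfy the error bound.

\medskip
\noindent\textbf{2020 Mathematics Subject Classification.}
41A29; 41A50; 90C23; 90C31; 90C46.
\end{abstract}

\section{Introduction}

The purpose of the ``perturbation property'' is to remove constraints from a
best approximation problem \cite[Chapter 10]{De}. Let $K$ be the part of a
closed convex set $C$ on which some inequalities $g_j\le0$ hold. The property
says that the best approximation $y$ to $x$ from $K$ satisfies
\begin{equation}\label{pp}
y=P_C\Big(x-\sum_j\gl_j\nabla g_j(y)\Big),\qquad \gl_j\ge0,\quad \gl_jg_j(y)=0 .
\end{equation}
Lasserre \cite{La10} observed that multiplier rules can characterize optimality
on a convex set whose constraint functions are not convex. Mohebi \cite{Mo}
obtained the perturbation property for such sets under Abadie's constraint
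qualification and a near convexity assumption, allowing tangential subgradients
in place of gradients.

For convex $g_j$, (\ref{pp}) says that $y$ minimizes the Lagrangian over $C$, so
the multipliers do remove the constraints. For nonconvex $g_j$ it is only a
first order equation, with $y$ on both sides, and there may be a duality gap.
This paper asks when the multipliers of a best approximation problem lead to an
exact dual problem. For polynomial constraints the standard dual problems are
the semidefinite programs of the moment--SOS hierarchy \cite{La01}.

We show that boundedness of the multipliers is what decides this. Let $K$,
convex or not, be given by polynomial inequalities satisfying the Archimedean
condition, and let $U\subseteq\R^n$ be open. \emph{If best approximations to
points of $U$ are unique and admit locally bounded multipliers, then on each
compact subset of $U$ one relaxation of fixed order returns both the distance
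and the best approximation. If $K$ has interior points, the converse holds}
(Theorem \ref{main}). Under a Lipschitz error bound one can take for $U$ the
whole complement of the cut locus of $K$, and so $U=\R^n$ if $K$ is convex. For
sets with interior points, the error bound is also necessary for exactness near
$K$ (Theorem \ref{ebthm}). Abadie's qualification at every point of a convex
set does not suffice (Example \ref{exA}).

Nie \cite{Ni}, building on Scheiderer \cite{Sc} and Marshall \cite{Ma}, proved
finite convergence of the hierarchy when linear independence, strict
complementarity and second order sufficiency hold at all global minimizers. De
Klerk and Laurent \cite{KL} proved it for convex data with a Slater point and a
positive definite Hessian of the objective at the minimizer. See \cite{DL} for
objectives that are convex only on the feasible set, and \cite{HN,KS} for orders
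that are uniform over linear objectives under curvature hypotheses. For best
approximation, exact semidefinite programs are known for SOS-convex constraints
\cite{DCJL}, and for points close to a quadratic variety that satisfies Abadie's
qualification \cite{CAPT}. Our method applies to general objectives too. It gives
finite convergence for Archimedean programs whenever the global minimizers are
tilt-stable and satisfy the error bound (Corollary \ref{fincor}). This includes
the situations of both \cite{Ni} and \cite{KL}.

The difficulty is that a sum of squares identity requires one multiplier that
works to second order in all critical directions. Without linear independence,
second order conditions supply a multiplier that depends on the direction. This
is so even in the theory of tilt stability under weak qualifications
\cite{GM,CHN}, and quadratic growth alone does not yield a locally convex
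augmented Lagrangian \cite{An}. Theorem \ref{sel} produces one multiplier for all
directions, with constants that do not depend on the tilt. Its proof has two
ingredients. First, tilt stability forces a finite maximum of Lagrangian
Hessians to be strongly convex on the critical cone, and then one of them is
positive definite on the span of that cone. Second, every normal vector is a
convex combination of nearby normal vectors that lie deep inside faces of the
normal cone, and at those the constants can be controlled.

Section 2 collects definitions and known facts. In Section 3 we characterize
tilt-stable minimizers with bounded multipliers, first by Lagrangians and then by
sums of squares. Section 4 contains the characterizations of best approximation,
followed by examples that show the role of the hypotheses.

\section{Preliminaries}

We write $t^+:=\max\{t,0\}$, and $B[x,\delta]$ for a closed Euclidean ball. For a
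symmetric matrix $H$ we put $H[u]:=\la u,Hu\ra$, and $H\succeq c$ means that
$H[u]\ge c\|u\|^2$ for all $u$. Throughout, $f,g_1,\dots,g_m:\R^n\to\R$ are of
class $C^2$, and
\[
K:=\{z\in\R^n: g_j(z)\le0,\ j=1,\dots,m\}
\]
is non-empty. An equality constraint is entered as two inequalities. The distance
from $x$ to $K$ is $d(x,K)$, and $P_K(x)$ is the set of best approximations to $x$
from $K$, identified with its element when there is only one.

For $y\in K$ let $I(y):=\{j:g_j(y)=0\}$, and let $M(y)$ be the polyhedral cone
generated by the vectors $\nabla g_j(y)$, $j\in I(y)$. For $w\in\R^n$ and
$\kappa\ge0$ put
\[
\Lambda_\kappa(y,w):=\Big\{\gl\in[0,\kappa]^m:\ \gl_jg_j(y)=0\ \text{for all } j,\ \
\sum_j\gl_j\nabla g_j(y)=w\Big\}.
\]

\begin{defi}[Error bound]
The error bound holds at $y\in K$ with constant $\gamma$ if
$d(z,K)\le\gamma\sum_jg_j(z)^+$ for all $z$ near $y$.
\end{defi}

This condition is also called metric subregularity. It holds for affine
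constraints and under Robinson's qualification, which asks for a vector $u$ with
$\la\nabla g_j(y),u\ra<0$ for all $j\in I(y)$. It also holds under linear
independence of the active gradients, each equality being counted once
\cite{BS}. It implies Abadie's qualification.

\begin{lem}\label{mult}
Let the error bound hold at $y$ with constant $\gamma$, and let $y$ be a local
minimizer of a $C^1$ function $h$ on $K$. Then
$\Lambda_{\gamma\|\nabla h(y)\|}(y,-\nabla h(y))\ne\emptyset$.
\end{lem}

\begin{proof}
For $\ell>\|\nabla h(y)\|$, the function $h$ is $\ell$-Lipschitz near $y$. So $y$ is
a local minimizer on $\R^n$ of $h+\ell\,d(\cdot,K)$, and hence of
$h+\ell\gamma\sum_jg_j^+$. Fermat's rule gives an element of
$\Lambda_{\ell\gamma}(y,-\nabla h(y))$. Let $\ell$ decrease to $\|\nabla h(y)\|$.
\end{proof}

Put $f_v:=f-\la v,\cdot\ra$. Given $\by\in K$, put $K_\delta:=K\cap B[\by,\delta]$.

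\begin{defi}[Tilt stability \cite{PR}]
A point $\by\in K$ is a tilt-stable minimizer of $f$ on $K$ if, for some
$\delta>0$ and all $v$ near $0$, the function $f_v$ has a unique minimizer $y(v)$
on $K_\delta$, the map $y(\cdot)$ is Lipschitz, and $y(0)=\by$. We say that it has
\emph{bounded multipliers} if there is $\kappa>0$ with
$\Lambda_\kappa(y(v),v-\nabla f(y(v)))\ne\emptyset$ for all $v$ near $0$.
\end{defi}

Only a bounded selection is required; the set of all multipliers may be
unbounded. The next two lemmas are known, see \cite{BS,DrL} and
\cite[Theorem 4.8]{Fe}. We include the short proofs.

\begin{lem}\label{growth}
The point $\by$ is tilt-stable if and only if there are $\delta,\alpha>0$, an open
ball $V$ about $0$ and points $y(v)\in K_\delta$, with $y(0)=\by$, such that
\begin{equation}\label{G}
f_v(z)\ge f_v(y(v))+\frac\alpha2\|z-y(v)\|^2\qquad(z\in K_\delta,\ v\in V).
\end{equation}
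In this case the convex function $\varphi(v):=-\min_{K_\delta}f_v$ has gradient
$y(v)$ on $V$, and
\begin{equation}\label{mono}
\la v'-v,y(v')-y(v)\ra\ge\alpha\|y(v')-y(v)\|^2\qquad(v,v'\in V).
\end{equation}
\end{lem}

\begin{proof}
By Danskin's theorem, $\nabla\varphi(v)=y(v)$ wherever the minimizer is unique.
Adding two instances of (\ref{G}) gives (\ref{mono}), and hence tilt stability.
Conversely, let $y(\cdot)$ be $\ell$-Lipschitz for $\|v\|<2\eps$, and put
$\alpha:=\min\{1/\ell,\eps/(2\delta)\}$. For $\|v\|<\eps$, $z\in K_\delta$ and
$v':=v+\alpha(z-y(v))$ we have
\[
\la v',z\ra-f(z)\le\varphi(v')\le\varphi(v)+\la y(v),v'-v\ra+\frac\ell2\|v'-v\|^2,
\]
which implies (\ref{G}).
\end{proof}

\begin{lem}\label{ray}
Suppose that each point of $B[x,\eps]$ has a unique best approximation from $K$.
Put $y:=P_K(x)$ and $d:=d(x,K)$. If $d>0$, then $P_K(x+\eps(x-y)/d)=y$. In all
cases,
\begin{equation}\label{rayineq}
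\|z-x\|^2\ge d^2+\frac{\eps}{d+\eps}\|z-y\|^2\qquad(z\in K).
\end{equation}
\end{lem}

\begin{proof}
We may assume $d>0$. The map $P_K$ is continuous on $B[x,\eps]$, so
$x'\mapsto x+\eps(x-P_K(x'))/\|x-P_K(x')\|$ has a fixed point $x'$ by Brouwer's
theorem. Then $x$ lies on the segment from $P_K(x')$ to $x'$. Hence $P_K(x')=y$
and $x'=x+\eps(x-y)/d$. Expanding $\|z-x'\|^2\ge\|y-x'\|^2$ gives
$2\la x-y,z-y\ra\le\frac d{d+\eps}\|z-y\|^2$, which is (\ref{rayineq}).
\end{proof}

We now recall the relaxations. Let the $g_j$ be polynomials in
$z=(z_1,\dots,z_n)$. For $r\ge1$, let $Q_r$ be the cone of polynomials
\begin{equation}\label{rep}
p=\sigma_0-\sum_{j=1}^m\sigma_jg_j,
\end{equation}
where each $\sigma_j$ is a sum of squares and each term has degree at most $2r$.
Put $Q:=\bigcup_rQ_r$. Our hypothesis in the polynomial case is the usual
Archimedean condition:
\begin{itemize}
\item[(P)] the $g_j$ are non-zero polynomials, and $R-\|z\|^2\in Q$ for some $R>0$.
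\end{itemize}
It makes $K$ compact. For compact $K$ it can be arranged by adding an inactive
ball constraint.

The relaxation of order $r$ for minimizing a polynomial $p$ on $K$ is a pair of
semidefinite programs. The first has the value $\sup\{t:p-t\in Q_r\}$. The second
minimizes $L(p)$ over the linear functionals $L$ on polynomials of degree at most
$2r$ such that $L(1)=1$ and $L\ge0$ on $Q_r$. The first value is at most the
second, which is at most $\min_Kp$. We write $L(z):=(L(z_1),\dots,L(z_n))$.

\begin{defi}[Exactness]
The order $r$ is exact at $x\in\R^n$ if, for $p=\|z-x\|^2$, both values equal
$d(x,K)^2$ and every minimizing $L$ satisfies $L(z)\in P_K(x)$.
\end{defi}

\begin{rem}\label{exact}
Exactness at $x$ implies that $P_K(x)$ is a singleton. Otherwise the average of
the evaluations at two best approximations would be a minimizing $L$ with
$\|L(z)-x\|<d(x,K)$. In the other direction, suppose that $y\in P_K(x)$, $c>0$ and
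\[
\|z-x\|^2-d(x,K)^2-c\|z-y\|^2\in Q_r .
\]
Then both values equal $d(x,K)^2$, and every feasible $L$ satisfies
\[
c\|L(z)-y\|^2\le cL(\|z-y\|^2)\le L(\|z-x\|^2)-d(x,K)^2 .
\]
So the order $r$ is exact at $x$.
\end{rem}

\begin{lem}\label{closed}
Assume {\rm(P)}, and let $K$ have interior points. Then $Q_r$ is closed. For each
bounded subset of $Q_r$ there is $\kappa$ such that
$\Lambda_\kappa(y,-\nabla p(y))\neq\emptyset$ whenever $p$ is in this subset,
$y\in K$ and $p(y)=0$. In fact, $(\sigma_j(y))_{j=1}^m$ is such a multiplier for
every representation {\rm(\ref{rep})}.
\end{lem}

\begin{proof}
There is a closed ball on which all $g_j$ are negative. On it, each term of
(\ref{rep}) lies between $0$ and $p$. So the $\sigma_j$ stay bounded when $p$ does,
and closedness follows. If $p(y)=0$, each term vanishes at $y$. A sum of squares
has zero gradient at its zeros, and hence
$-\nabla p(y)=\sum_{j\ge1}\sigma_j(y)\nabla g_j(y)$.
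\end{proof}

We use the matrix form of Putinar's theorem, due to Scherer and Hol \cite{SH}.

\begin{thm}\label{SH}
Assume {\rm(P)}. If a symmetric polynomial matrix $W$ is positive definite at each
point of $K$, then $W=B_0^TB_0-\sum_jg_jB_j^TB_j$ for some polynomial matrices
$B_0,\dots,B_m$.
\end{thm}

\section{Dual Characterizations of Tilt-Stable Minimizers}

We begin with a lemma on a polyhedral cone $M\subseteq\R^n$. For $w\in M$ let
\[
E(w):=\{e\in\R^n: w\pm te\in M\text{ for some }t>0\}.
\]
This is the span of the face of $M$ that has $w$ in its relative interior. It is
also the lineality space of the cone $M+\R w$. For $\rho>0$, call $w$
\emph{$\rho$-deep} if $w+e\in M$ for all $e\in E(w)$ with $\|e\|\le\rho$.

\begin{lem}\label{deep}
Each $w\in M$ lies in the closed convex hull of the $\rho$-deep points of $M$ that
belong to $B[w,2n\rho]$.
\end{lem}

\begin{proof}
Fix $\xi\in\R^n$ and put $k:=\dim E(w)$. By the separation theorem it suffices to
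find a $\rho$-deep $w'$ with $\|w'-w\|\le2k\rho$ and $\la\xi,w'\ra\ge\la\xi,w\ra$.
We use induction on $k$. If $k=0$, take $w'=w$.

Let $k>0$, and let $F$ be the face with $w$ in its relative interior. Choose a unit
vector $e\in E(w)$ that maximizes $\la\xi,e\ra$. Let $B$ be the closed ball of
$E(w)$ with centre $w+\rho e$ and radius $\rho$. Then $w\in B$, and $w$ minimizes
$\la\xi,\cdot\ra$ on $B$. If $B$ lies in the relative interior of $F$, its centre is
the required point. Otherwise $B$ contains a point $w''$ of the relative boundary
of $F$. Then $\dim E(w'')<k$ and $\|w''-w\|\le2\rho$, and we apply the induction
hypothesis to $w''$.
\end{proof}

For $\mu\ge0$ define
\[
H_\mu(y,\gl):=\nabla^2f(y)+\sum_j\gl_j\big(\nabla^2g_j(y)
+\mu\nabla g_j(y)\nabla g_j(y)^T\big).
\]
This matrix is affine in $\gl$. If $\mu>0$ and $\gl_jg_j(y)=0$ for all $j$, it is the
Hessian at $y$ of the exponential Lagrangian \cite{Be}
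\begin{equation}\label{expL}
f_v+\frac1\mu\sum_j\gl_j(e^{\mu g_j}-1).
\end{equation}

\begin{thm}\label{sel}
Let $\by\in K$. The following are equivalent.
\begin{itemize}
\item[(i)] $\by$ is a tilt-stable minimizer of $f$ on $K$ with bounded multipliers.
\item[(ii)] There are $\kappa,\mu,c>0$ and a map $y(\cdot)$ from a neighbourhood of
$0$ into $K$, continuous at $0$ with $y(0)=\by$, such that for each $v$ near $0$
some $\gl\in\Lambda_\kappa(y(v),v-\nabla f(y(v)))$ satisfies
$H_\mu(y(v),\gl)\succeq c$.
\end{itemize}
\end{thm}

\begin{proof}
$[(ii)\Longrightarrow(i)]$. The Hessian of (\ref{expL}) does not involve $v$. Choose
$\delta$ so that its oscillation on $B[\by,\delta]$ is at most $c/2$ for all
$\gl\in[0,\kappa]^m$. For small $v$ we have $y(v)\in K_\delta$. With $\gl$ as in
(ii), the function (\ref{expL}) then has Hessian $\succeq c/2$ on this ball and
zero gradient at $y(v)$. It is at most $f_v$ on $K$, with equality at $y(v)$. So
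(\ref{G}) holds with $\alpha=c/2$, and Lemma \ref{growth} gives (i).

\medskip\noindent
$[(i)\Longrightarrow(ii)]$. Choose $\eps>0$ so that, on $V:=\{v:\|v\|<3\eps\}$,
(\ref{G}) holds and multipliers in $[0,\kappa]^m$ exist. Fix $A\ge\alpha$ with
$\|H_0(z,\gl)\|\le A$ for $z\in B[\by,\delta+1]$ and $\gl\in[0,\kappa]^m$.

\medskip\noindent
\emph{Step 1. If $v,v'\in V$, $y=y(v)$ and $v'-\nabla f(y)\in M(y)$, then $y(v')=y$.}

The point $y$ has a multiplier for $f_{v'}$. Taylor's formula for the Lagrangian
gives a constant $A'$ with
\begin{equation}\label{weak}
f_{v'}(z)\ge f_{v'}(y)-A'\|z-y\|^2\qquad(z\in K_\delta).
\end{equation}
By continuity there is a last point $v''$ on the segment from $v$ to $v'$ with
$y(v'')=y$. Add $1-s$ times (\ref{G}) at $v''$ to $s$ times (\ref{weak}). For small
$s>0$ this shows that $y((1-s)v''+sv')=y$. Hence $v''=v'$.

\medskip\noindent
\emph{Step 2. Fix $v$ with $\|v\|<2\eps$, and put $y:=y(v)$. To each $z\in\R^n$ one
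can assign $z^*\in K_\delta$ so that
\begin{equation}\label{pen}
f_v(z^*)+\frac\eps2\|z-z^*\|\le f_v(z)+\kappa\sum_jg_j(z)^+
\end{equation}
if $\|z-y\|\le\min\{1,\eps/A\}$, and
\begin{equation}\label{mid}
f_v(z^*)+\eps\|z-z^*\|\le\frac{f_v(p)+f_v(q)}2-\frac\alpha8\|p-q\|^2
\end{equation}
if $z=(p+q)/2$ with $p,q\in K_\delta$.}

Let $v'$ maximize $\la\cdot,z\ra-\varphi$ on $B[v,\eps]\subseteq V$, and put
$z^*:=y(v')$. The gradient of this function at $v'$ is $z-z^*$, so $v'$ also
maximizes $\la\cdot,z-z^*\ra$ on the ball. Thus
$\la v'-v,z-z^*\ra=\eps\|z-z^*\|$. By (\ref{mono}), $\la v'-v,y-z^*\ra\le0$, and so
$\|z-z^*\|\le\|z-y\|$.

Let $\|z-y\|\le\min\{1,\eps/A\}$ and $\gl'\in\Lambda_\kappa(z^*,v'-\nabla f(z^*))$.
Then
\begin{align*}
f_{v'}(z)+\kappa\sum_jg_j(z)^+&\ge f_{v'}(z)+\sum_j\gl_j'g_j(z)\\
&\ge f_{v'}(z^*)-\frac A2\|z-z^*\|^2\ge f_{v'}(z^*)-\frac\eps2\|z-z^*\|.
\end{align*}
If $z=(p+q)/2$, then (\ref{G}) at $v'$ gives
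\[
\frac{f_{v'}(p)+f_{v'}(q)}2-f_{v'}(z^*)\ge
\frac\alpha4\big(\|p-z^*\|^2+\|q-z^*\|^2\big)\ge\frac\alpha8\|p-q\|^2 .
\]
Since $f_v=f_{v'}+\la v'-v,\cdot\ra$, these inequalities yield (\ref{pen}) and
(\ref{mid}).

\medskip\noindent
\emph{Step 3. With $v,y$ as in Step 2, put $w:=v-\nabla f(y)$, and form $E(w)$ in the
cone $M(y)$. There is $\gl\in\Lambda_\kappa(y,w)$ such that
$H_0(y,\gl)[u]\ge\alpha\|u\|^2$ for all $u\in E(w)^\perp$.}

Write $a_j:=\nabla g_j(y)$. The critical cone
\[
D:=\{u:\la w,u\ra=0,\ \la a_j,u\ra\le0\text{ for }j\in I(y)\}
\]
is the polar of $M(y)+\R w$. Hence its span is $E(w)^\perp$. Define
\[
\psi(u):=\max\{H_0(y,\gl)[u]:\gl\in\Lambda_\kappa(y,w)\}.
\]
By linear programming duality, for each $u$ there is $b\in\R^n$ with
\[
\psi(u)=\nabla^2f(y)[u]-\la w,b\ra
+\kappa\sum_{j\in I(y)}\big(\nabla^2g_j(y)[u]+\la a_j,b\ra\big)^+ .
\]
Let $u\in D$ and $z(t):=y+tu+\frac{t^2}2b$, with $t\downarrow0$. By Taylor's
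formula, the right side of (\ref{pen}) at $z(t)$ is at most
$f_v(y)+\frac{t^2}2\psi(u)+o(t^2)$. Since $f_v\ge f_v(y)$ on $K_\delta$, the points
$p_u(t):=z(t)^*\in K_\delta$ satisfy
\[
p_u(t)=y+tu+O(t^2),\qquad f_v(p_u(t))\le f_v(y)+\frac{t^2}2\psi(u)+o(t^2).
\]
Now take $u,u'\in D$, put $\bar u:=(u+u')/2$, and apply (\ref{mid}) to $p_u(t)$ and
$p_{u'}(t)$. Using again $f_v\ge f_v(y)$, we obtain points
$q(t)=y+t\bar u+O(t^2)$ of $K_\delta$ with
\[
f_v(q(t))\le f_v(y)+\frac{t^2}4\big(\psi(u)+\psi(u')\big)
-\frac{\alpha t^2}8\|u-u'\|^2+o(t^2).
\]
On the other hand, every $\gl\in\Lambda_\kappa(y,w)$ satisfies
\[
f_v(q(t))\ge f_v(q(t))+\sum_j\gl_jg_j(q(t))
=f_v(y)+\frac{t^2}2H_0(y,\gl)[\bar u]+o(t^2).
\]
Therefore
\begin{equation}\label{sconv}
\psi(\bar u)\le\frac{\psi(u)+\psi(u')}2-\frac\alpha4\|u-u'\|^2\qquad(u,u'\in D).
\end{equation}
The set $\Lambda_\kappa(y,w)$ is a polytope. So $D$ is the union of finitely many
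closed sets $\{u\in D:\psi(u)=H_0(y,\gl)[u]\}$, one for each vertex $\gl$. One of
them contains a ball of $E(w)^\perp$. For this $\gl$, and for $u,u'$ in the ball,
(\ref{sconv}) reads $H_0(y,\gl)[u-u']\ge\alpha\|u-u'\|^2$. This proves the claim.

\medskip\noindent
\emph{Step 4. Uniform constants.} Put
\[
\rho:=\frac\eps{2n+1},\qquad\theta:=\frac\alpha{8A},\qquad
\mu:=\frac{48\,nm\kappa A^3}{\alpha^2\rho^2}.
\]
Let $\|v\|<\eps$, $y:=y(v)$, $a_j:=\nabla g_j(y)$ and $w:=v-\nabla f(y)$. Let $\Gamma$
be the set of all $w'$ for which some $\gl\in\Lambda_\kappa(y,w')$ satisfies
$H_\mu(y,\gl)\succeq\alpha/2$. It is compact and convex. We must show that
$w\in\Gamma$. By Lemma \ref{deep}, it suffices to show that $\Gamma$ contains every
$\rho$-deep point $w'$ of $M(y)$ with $\|w'-w\|\le2n\rho$.

The tilt $v':=\nabla f(y)+w'$ has norm less than $2\eps$, and $y(v')=y$ by Step 1.
Step 3 gives $\gl\in\Lambda_\kappa(y,w')$ with $H_0(y,\gl)\succeq\alpha$ on
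$E(w')^\perp$. If $E(w')=\{0\}$, we are done. Otherwise let $e_1,\dots,e_k$ be an
orthonormal basis of $E(w')$. Since $w'\pm\rho e_i\in M(y)$ and
$v'\pm\rho e_i\in V$, Step 1 gives $y(v'\pm\rho e_i)=y$. Hence there are
multipliers $\gl^{i\pm}\in\Lambda_\kappa(y,w'\pm\rho e_i)$. Their average $\nu$
belongs to $\Lambda_\kappa(y,w')$.

Write $u\in\R^n$ as $u=u_1+u_2$ with $u_1\in E(w')^\perp$ and $u_2\in E(w')$. From
$2\rho e_i=\sum_j(\gl_j^{i+}-\gl_j^{i-})a_j$ and the Cauchy--Schwarz inequality,
\[
4\rho^2\la e_i,u\ra^2\le2m\kappa\sum_j(\gl_j^{i+}+\gl_j^{i-})\la a_j,u\ra^2 .
\]
Summing over $i$, we get
\begin{equation}\label{normal}
\sum_j\nu_j\la a_j,u\ra^2\ge\frac{\rho^2}{nm\kappa}\|u_2\|^2 .
\end{equation}
Put $\hat\gl:=(1-\theta)\gl+\theta\nu\in\Lambda_\kappa(y,w')$. Then
$\|H_0(y,\hat\gl)-H_0(y,\gl)\|\le2A\theta=\alpha/4$, and so
\[
H_0(y,\hat\gl)[u]\ge\frac{3\alpha}4\|u_1\|^2-2A\|u_1\|\|u_2\|-A\|u_2\|^2
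\ge\frac\alpha2\|u\|^2-\frac{6A^2}\alpha\|u_2\|^2 .
\]
By (\ref{normal}) and the choice of $\mu$, we have
$\mu\sum_j\hat\gl_j\la a_j,u\ra^2\ge(6A^2/\alpha)\|u_2\|^2$. Thus
$H_\mu(y,\hat\gl)\succeq\alpha/2$ and $w'\in\Gamma$. This proves (ii) with
$c=\alpha/2$.
\end{proof}

\begin{rem}
For the multiplier in (ii) at $v=0$, the matrix $H_0(\by,\gl)$ is positive definite
on $\{u:\la\nabla g_j(\by),u\ra=0\text{ whenever }\gl_j>0\}$. This is the strong
second order sufficient condition for that multiplier; see \cite{Ro} for its
relation to local duality. Other multipliers may violate it. For
$f=\frac12\|z\|^2-z_2$, $g_1=z_2$, $g_2=z_2-z_1^2$ and $\by=0$, the multiplier
$(0,1)$ gives $H_0=\mathrm{diag}(-1,1)$.
\end{rem}

We turn to sums of squares. The passage from a positive definite Hessian to such
an identity follows known lines \cite{Sc,Ma}. The high even powers used below
appear in \cite{Sw,KS}, and the combination of Taylor's formula with a matrix
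Positivstellensatz appears in \cite{HN}. We need a form of the argument that is
stable under a change of parameters.

\begin{lem}\label{gram}
Assume {\rm(P)}. Let $Y\subseteq K$ be finite and non-empty, and let $h$ be a column
of generators of the ideal $J$ of polynomials vanishing on $Y$. Let $p$ be a
polynomial, positive on $K\setminus Y$, that has value zero, gradient zero and a
positive definite Hessian at each point of $Y$. Then $p=h^TWh$ for a symmetric
polynomial matrix $W$ that is positive definite on $K$. In particular, $p\in Q$.
\end{lem}

\begin{proof}
The maximal ideals $\fm_y$, $y\in Y$, are pairwise comaximal. Hence
$J^2=\bigcap_y\fm_y^2$ and $J\cap\fm_y^2=J\fm_y$. In particular, $p=h^TW_0h$ for some
symmetric polynomial matrix $W_0$. Let $s_1,\dots,s_k$ generate the module of
polynomial columns $s$ with $s^Th=0$, and put $S:=\sum_is_is_i^T$. We claim that
$W_0(a)$ is positive definite on $\ker S(a)$ for each $a\in K$.

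If $a\notin Y$, the relations $h_ih_l-h_lh_i=0$ show that
$\ker S(a)\subseteq\R h(a)$, and $W_0(a)[h(a)]=p(a)>0$. Let $a\in Y$, and let $h'(a)$
be the Jacobian matrix. If $b$ is a constant vector with $b^Th'(a)=0$, then
$b^Th\in J\cap\fm_a^2=J\fm_a$. So $b^Th=e^Th$ for a polynomial column $e$ with
$e(a)=0$. Thus $b-e$ is a relation with value $b$ at $a$, and $b\perp\ker S(a)$. It
follows that $\ker S(a)$ lies in the range of $h'(a)$. As
$2h'(a)^TW_0(a)h'(a)=\nabla^2p(a)$, the claim holds.

By the claim, the open sets on which $W_0+tS$ is positive definite cover $K$. They
increase with $t$, so $W:=W_0+tS$ works for large $t$. The last assertion follows
from Theorem \ref{SH}.
\end{proof}

\begin{thm}\label{fin}
Assume {\rm(P)}, and let $f$ be a polynomial. If every global minimizer of $f$ on $K$
is tilt-stable with bounded multipliers, then $f-\min_Kf\in Q$.
\end{thm}

\begin{proof}
The set $Y$ of global minimizers is compact and discrete, hence finite. For
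$y\in Y$, Theorem \ref{sel} gives a multiplier $\gl^y$ with $H_\mu(y,\gl^y)$ positive
definite, and we may use one $\mu$ for all $y$. Choose polynomials $\chi_y$ congruent
to $1$ modulo $\fm_y^3$ and to $0$ modulo $\fm_{y'}^3$ for the other $y'\in Y$. Fix
$\beta>\max_j\max_K|g_j|$, and put
\[
p_N:=f-\min_Kf+\sum_{y\in Y}\sum_j\gl_j^y\,\chi_y^2\,g_j\,(1+g_j/\beta)^{2N}.
\]
At $y\in Y$, this polynomial has value zero, gradient zero and Hessian
$H_{4N/\beta}(y,\gl^y)$. Fix $N_0\ge\beta\mu/4$. Then $p_{N_0}>0$ on $O\setminus Y$
for an open set $O\supseteq Y$. On $K$, the $p_N$ increase with $N$ and converge
uniformly to $f-\min_Kf$, which is positive on the compact set $K\setminus O$. So,
for large $N$, Lemma \ref{gram} applies and gives $p_N\in Q$. Since
$f-\min_Kf-p_N\in Q$, the proof is complete.
\end{proof}

\begin{cor}\label{fincor}
Assume {\rm(P)}, let $f$ be a polynomial, and let the error bound hold at each global
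minimizer of $f$ on $K$. If these minimizers are tilt-stable, then
$f-\min_Kf\in Q$. This is so, in particular, if $K$ is convex, $f$ is convex on $K$,
and $\nabla^2f$ is positive definite at a minimizer.
\end{cor}

\begin{proof}
For small $v$, the point $y(v)$ is a local minimizer of $f_v$ on $K$, and the error
bound holds there with a fixed constant. By Lemma \ref{mult} the multipliers are
bounded, and Theorem \ref{fin} applies. In the convex case $f$ is strongly convex on
the convex set $K_\delta$ for small $\delta$, which gives (\ref{G}). The set of
global minimizers is then convex and has an isolated point, so it is a singleton.
\end{proof}

The hypotheses of the finite convergence theorems of \cite{Ni} and \cite{KL} quoted
in the introduction imply both the error bound and tilt stability. Next we make
the order independent of the tilt.

\begin{thm}\label{unif}
Assume {\rm(P)}, let $f$ be a polynomial, and let $\by\in K$. Consider the following
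assertions.
\begin{itemize}
\item[(i)] $\by$ is the only global minimizer of $f$ on $K$, and it is tilt-stable
with bounded multipliers.
\item[(ii)] There are $r\ge1$, $c_0>0$ and points $y(v)\in K$, with $y(0)=\by$, such
that for all $v$ near $0$,
\begin{equation}\label{cert}
f_v-f_v(y(v))-c_0\|z-y(v)\|^2\in Q_r .
\end{equation}
\end{itemize}
Then {\rm(i)} implies {\rm(ii)}. If $K$ has interior points, they are equivalent.
\end{thm}

\begin{proof}
$[(i)\Longrightarrow(ii)]$. Take $\kappa,\mu,c$ and $y(\cdot)$ from Theorem \ref{sel},
and $\beta$ as above. By (\ref{G}) and compactness there is $c_0\in(0,c/2)$ such that
$f-f(\by)-c_0\|z-\by\|^2$ is positive on $K\setminus\{\by\}$. Suppose that (ii) fails.
Then there are $v_k\to0$ such that (\ref{cert}) fails for $v=v_k$ and $r=k$. Let
$\gl^k$ be the multiplier of Theorem \ref{sel} for $v_k$. Along a subsequence,
$\omega_k:=(v_k,y(v_k),\gl^k)$ converges to some $\bar\omega=(0,\by,\bar\gl)$. Here
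$\bar\gl\in\Lambda_\kappa(\by,-\nabla f(\by))$ and $H_\mu(\by,\bar\gl)\succeq c$.

For arbitrary $\omega=(v,y,\gl)\in\R^{2n+m}$ put
\[
p_\omega(z):=f_v(z)-f_v(y)-c_0\|z-y\|^2+\sum_j\gl_jg_j(z)(1+g_j(z)/\beta)^{2N}.
\]
As in the proof of Theorem \ref{fin}, we can fix $N$ so that Lemma \ref{gram} applies
to $p_{\bar\omega}$ with $Y=\{\by\}$. Thus $p_{\bar\omega}(z)=W(z)[z-\by]$, with $W$
positive definite on $K$. Define
\begin{align*}
q_\omega(z)&:=p_\omega(z)-p_{\bar\omega}(z-y+\by),\\
W_\omega(z)&:=W(z-y+\by)+\int_0^1(1-t)\nabla^2q_\omega(y+t(z-y))\,dt .
\end{align*}
For $\omega=\omega_k$, the polynomial $q_\omega$ vanishes at $y$ together with its
gradient. So Taylor's formula gives $p_{\omega_k}(z)=W_{\omega_k}(z)[z-y(v_k)]$.

The matrix $W_\omega(z)$ is polynomial in $(z,\omega)$, and $W_{\bar\omega}=W$. Hence it
is positive definite on $K\times B[\bar\omega,\eta]$ for some $\eta>0$. The constraints
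$g_j(z)\le0$ and $\|\omega-\bar\omega\|^2-\eta^2\le0$ satisfy (P) in the variables
$(z,\omega-\bar\omega)$. Apply Theorem \ref{SH} in these variables, and substitute
$\omega=\omega_k$. For large $k$ this gives $p_{\omega_k}\in Q_r$, with $r$ independent
of $k$. Enlarging $r$ so that each $-g_j(1+g_j/\beta)^{2N}$ lies in $Q_r$, we obtain
(\ref{cert}) for $v=v_k$. This is a contradiction.

\medskip\noindent
$[(ii)\Longrightarrow(i)]$. Elements of $Q_r$ are nonnegative on $K$. So (\ref{G})
holds with $\alpha=2c_0$ and with $\delta$ so large that $K_\delta=K$. The polynomials
in (\ref{cert}) form a bounded set for small $v$, and Lemma \ref{closed} gives bounded
multipliers.
\end{proof}

\section{Characterizations of Constrained Best Approximation}

For best approximation, tilting the objective means moving the point $x$, and by
Lemma \ref{ray} tilt stability follows from uniqueness on a neighbourhood. So all
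second order hypotheses disappear. To state the result, we recall the augmented
Lagrangian \cite{Be}
\[
\mathcal L_\tau(z;x,\gl):=\frac12\|z-x\|^2+\sum_j\phi_\tau(\gl_j,g_j(z)),
\]
where, for $\tau>0$ and $l\ge0$,
\begin{equation}\label{phi}
\phi_\tau(l,t):=\frac{((l+\tau t)^+)^2-l^2}{2\tau}
=\min_{s\ge t}\Big(ls+\frac\tau2s^2\Big).
\end{equation}

\begin{thm}\label{main}
Let $U\subseteq\R^n$ be open. The following are equivalent.
\begin{itemize}
\item[(i)] Each $x\in U$ has a unique best approximation from $K$, and for each compact
$B\subseteq U$ there is $\kappa$ such that
$\Lambda_\kappa(P_K(x),x-P_K(x))\ne\emptyset$ for all $x\in B$.
\item[(ii)] For each compact $B\subseteq U$ there are $\kappa,\tau>0$ with the following
property. For each $x\in B$ there are $y\in K$ and $\gl\in[0,\kappa]^m$, with
$\gl_jg_j(y)=0$ for all $j$, such that $y$ is the unique minimizer of
$\mathcal L_\tau(\cdot;x,\gl)$ on $\R^n$. (Then $y=P_K(x)$.)
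\end{itemize}
Under {\rm(P)} they imply the next assertion, and they are equivalent to it if, in
addition, $K$ has interior points.
\begin{itemize}
\item[(iii)] For each compact $B\subseteq U$, some order $r$ is exact at every $x\in B$.
\end{itemize}
\end{thm}

\begin{proof}
Assume (i), let $\bar x\in U$, and put $f:=\frac12\|z-\bar x\|^2$. Up to a constant,
$f_v=\frac12\|z-\bar x-v\|^2$. By (\ref{rayineq}), the inequality (\ref{G}) holds for
small $v$ with $y(v)=P_K(\bar x+v)$. Thus $P_K(\bar x)$ is the only global minimizer of
$f$ on $K$, and it is tilt-stable with bounded multipliers. We use this in the first two
implications.

\medskip\noindent
$[(i)\Longrightarrow(iii)]$. By Theorem \ref{unif} and Remark \ref{exact}, one order is
exact on a neighbourhood of $\bar x$, and so is every larger order. Cover $B$ by
finitely many such neighbourhoods.

\medskip\noindent
$[(i)\Longrightarrow(ii)]$. The proof of Theorem \ref{sel} selects multipliers at the
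minimizers $y(v)$. With a finite cover of $B$, it gives $\kappa,\mu,c>0$ such that for
each $x\in B$, with $y:=P_K(x)$, some $\gl\in\Lambda_\kappa(y,x-y)$ satisfies
$H_\mu(y,\gl)\succeq c$. The function
\[
F(z):=\frac12\|z-x\|^2+\sum_j\gl_j\Big(g_j(z)+\frac\mu2g_j(z)^2\Big)
\]
has gradient zero and Hessian $H_\mu(y,\gl)$ at $y$. By uniform continuity there is
$\eta>0$, independent of $x\in B$, such that $0<\|z-y\|\le\eta$ implies $F(z)>F(y)$ and
$g_j(z)\ge-1/\mu$ for $j\in I(y)$. For such $z$ and for $\tau\ge\kappa\mu$, the last
expression in (\ref{phi}) gives
\[
\mathcal L_\tau(z;x,\gl)\ge F(z)>F(y)=\tfrac12d(x,K)^2=\mathcal L_\tau(y;x,\gl).
\]
For all $z$ we also have
\[
\mathcal L_\tau(z;x,\gl)\ge\frac12\|z-x\|^2+\frac\tau2\sum_j(g_j(z)^+)^2
-\frac{m\kappa^2}{2\tau}.
\]
If no $\tau$ worked, there would be $\tau_k\to\infty$, $x_k\in B$ and $z^k$ with
$\|z^k-P_K(x_k)\|\ge\eta$ for which the right side is at most $\frac12d(x_k,K)^2$. A
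subsequence of $(x_k,z^k)$ converges to some $(x,z)$ with $z\in K$,
$\|z-x\|\le d(x,K)$ and $\|z-P_K(x)\|\ge\eta$. This contradicts uniqueness.

\medskip\noindent
$[(ii)\Longrightarrow(i)]$. On $K$ we have
$\mathcal L_\tau(z;x,\gl)\le\frac12\|z-x\|^2$, with equality at $y$. So $y$ is the
unique best approximation. The gradient of $\mathcal L_\tau(\cdot;x,\gl)$ vanishes at
$y$, which means that $\gl\in\Lambda_\kappa(y,x-y)$.

\medskip\noindent
$[(iii)\Longrightarrow(i)]$. Uniqueness follows from Remark \ref{exact}. Since $Q_r$ is
closed, the polynomials $\frac12(\|z-x\|^2-d(x,K)^2)$, $x\in B$, form a bounded subset
of $Q_r$. Lemma \ref{closed} gives the multipliers.
\end{proof}

The \emph{cut locus} $\Sigma$ of $K$ is the closure of the set of points that have more
than one best approximation. It depends only on $K$, and it is empty if $K$ is convex.
By Remark \ref{exact}, every open set $U$ satisfying (iii) is disjoint from $\Sigma$.
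Under the error bound this is the only restriction.

\begin{thm}\label{ebthm}
Assume {\rm(P)}, and consider the following assertions.
\begin{itemize}
\item[(i)] The error bound holds at every point of $K$.
\item[(ii)] $\Sigma\cap K=\emptyset$, and for each compact set $B$ disjoint from
$\Sigma$, some order is exact at every point of $B$.
\item[(iii)] Some order is exact at every point of a neighbourhood of $K$.
\end{itemize}
Then {\rm(i)} implies {\rm(ii)}, and {\rm(ii)} implies {\rm(iii)}. If $K$ has interior
points, all three are equivalent.
\end{thm}

\begin{proof}
Fix $A>0$ such that, for $y\in K$ and $d(z,K)\le1$,
\begin{equation}\label{tay}
\sum_j|g_j(z)-g_j(y)-\la\nabla g_j(y),z-y\ra|\le A\|z-y\|^2 .
\end{equation}
$[(i)\Longrightarrow(ii)]$. By compactness, one constant $\gamma>0$ works at all points
of $K$. Let $y\in P_K(x)$ and $d:=d(x,K)$. By Lemma \ref{mult},
$\Lambda_{\gamma d}(y,x-y)\ne\emptyset$. For $z\in K$, (\ref{tay}) then gives
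$\la x-y,z-y\ra\le A\gamma d\|z-y\|^2$, that is,
\[
\|z-x\|^2-d^2\ge(1-2A\gamma d)\|z-y\|^2 .
\]
So best approximations are unique when $d<1/(2A\gamma)$, and
$\Sigma\cap K=\emptyset$. Now apply Theorem \ref{main} to $U=\R^n\setminus\Sigma$.

\medskip\noindent
$[(ii)\Longrightarrow(iii)]$. Take for $B$ a small compact neighbourhood of $K$.

\medskip\noindent
$[(iii)\Longrightarrow(i)]$. Choose $\delta\in(0,1]$ so that
$B:=\{x:d(x,K)\le2\delta\}$ lies in the interior of the given neighbourhood. Theorem
\ref{main} gives uniqueness on $B$ and a bound $\kappa>0$ for the multipliers. Let
$0<d:=d(z,K)\le\delta$ and $y:=P_K(z)$. By Lemma \ref{ray}, the point
$x:=z+\delta(z-y)/d\in B$ also has best approximation $y$. Using
$\gl\in\Lambda_\kappa(y,x-y)$ and (\ref{tay}), we obtain
\[
\delta d\le\la x-y,z-y\ra\le\kappa\sum_jg_j(z)^++\kappa Ad^2 .
\]
Hence $d\le(2\kappa/\delta)\sum_jg_j(z)^+$ whenever also $d\le\delta/(2\kappa A)$.
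\end{proof}

We return to convex sets with nonconvex constraints. Let $0\le l\le m$, and suppose that
the first $l$ constraints define a convex set $C$. Suppose also that these $l$
constraints satisfy the error bound for $C$ at each point of $K$. This holds if $l=0$,
if they are affine, or if they are convex and have a Slater point.

\begin{cor}\label{convex}
Assume {\rm(P)}, let $C$ be as above, and let $K$ be convex with interior points. The
following are equivalent.
\begin{itemize}
\item[(i)] The perturbation property holds with locally bounded multipliers. That is,
for each bounded $B\subseteq\R^n$ there is $\kappa$ such that, for $x\in B$ and
$y=P_K(x)$,
\[
y=P_C\Big(x-\sum_{j>l}\gl_j\nabla g_j(y)\Big)
\]
with some $\gl_j\in[0,\kappa]$ satisfying $\gl_jg_j(y)=0$.
\item[(ii)] The error bound for $K$ holds at every point of $K$.
\item[(iii)] For each bounded $B\subseteq\R^n$, some order is exact at every point of $B$.
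\end{itemize}
\end{cor}

\begin{proof}
Since $\Sigma=\emptyset$, Theorem \ref{ebthm} shows that (ii) and (iii) are equivalent.
It remains to identify (i) with assertion (i) of Theorem \ref{main} for $U=\R^n$. If
$\gl\in\Lambda_\kappa(y,x-y)$, then $\sum_{j\le l}\gl_j\nabla g_j(y)$ is normal to the
convex set $C$ at $y$, and this gives the formula in (i). Conversely, the points
$x-\sum_{j>l}\gl_j\nabla g_j(y)$ in (i) stay bounded. So Lemma \ref{mult}, applied to
$C$, supplies bounded multipliers $\gl_1,\dots,\gl_l$.
\end{proof}

\begin{rem}
A maximum of finitely many polynomials is tangentially convex, and its tangential
subdifferential is the convex hull of the gradients of the maximizing pieces. Listing
the pieces as separate constraints, we see that Corollary \ref{convex} covers the
perturbation property of \cite{Mo} for such nonsmooth constraints. We make no claim for
general tangentially convex constraints. Our proofs give no explicit bound on the order.
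\end{rem}

For differentiable convex constraints, Abadie's qualification at every point implies the
error bound \cite{Li}. The first example shows that for nonconvex constraints it implies
neither the error bound nor finite convergence. In particular, boundedness cannot be
omitted from Theorem \ref{main}(i).

\begin{ex}\label{exA}
In $\R^2$, let $g_1:=z_2-z_1^2$, $g_2:=z_1^2z_2$ and $g_3:=\|z\|^2-1$. Then $K$ is the
lower half of the unit disc. The normal $(0,1)$ is supplied by $g_1$ at the origin, and
by $g_2$ at the other points of the diameter. So $M(y)$ is the normal cone at each
$y\in K$, and Abadie's qualification and the perturbation property hold everywhere, with
$C=\R^2$. But $x=(a,1)$, for small $a\ne0$, requires $\gl_2=1/a^2$.

No relaxation has the correct value at $x=(0,1)$. Otherwise Lemma \ref{closed} would give
a representation (\ref{rep}) of $\|z\|^2-2z_2$. Along $z=(t,t^2)$, as $t\to0$, the left
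side is $-t^2+t^4$ and the right side is at least $-O(t^4)$.
\end{ex}

The second example shows that uniqueness is needed near $x$, and not only at $x$. It
also shows that tilt stability cannot be weakened to quadratic growth in Corollary
\ref{fincor}.

\begin{ex}
In $\R^3$, let $g_1:=-z_1$, $g_2:=-z_2$, $g_3:=2z_1z_2-z_3$ and $g_4:=\|z\|^2-1$.
Robinson's qualification holds at each $y\in K$, with $u=-y+\eta(1,1,5)$ and small
$\eta>0$. Let $x:=(0,0,-1)$. On $K$ we have
\[
\|z-x\|^2-1=\|z\|^2+2z_3\ge\|z\|^2 .
\]
So $P_K(x)=0$, and the active gradients there are linearly independent. Suppose that
$\|z\|^2+2z_3$ has a representation (\ref{rep}). By Lemma \ref{closed},
$\sigma_1(0)=\sigma_2(0)=0$. Along $z=(t,-t,-2t^2)$, the left side is $-2t^2+4t^4$ and
the right side is at least $-O(|t|^3)$. Hence no order is exact at $x$, and $x\in\Sigma$
by Theorem \ref{ebthm}.
\end{ex}

Finally, the order in Corollary \ref{convex}(iii) must be allowed to depend on $B$. We
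adapt an example and an argument of Netzer, Plaumann and Schweighofer \cite{NPS}.

\begin{ex}
In $\R^2$, let $g_1:=z_1^3-z_2$, $g_2:=-z_2$ and $g_3:=\|z\|^2-1$. The set $K$ is convex,
$g_1$ is not convex on $K$, and the active gradients at $0$ are dependent. Robinson's
qualification holds at each $y\in K$, with $u=-y+\eta(0,1)$ and small $\eta>0$. So
Corollary \ref{convex} gives an exact order for each bounded set.

Suppose that one order $r$ is exact on all of $\R^2$. For small $a>0$ take
$x=(a,a^3)+s(3a^2,-1)$. Divide $\|z-x\|^2-d(x,K)^2\in Q_r$ by $2s$ and let $s\to\infty$.
This gives $z_2-3a^2z_1+2a^3\in Q_r$. Now put $z_2=0$, divide by $3a^2$ and let $a\to0$.
By Lemma \ref{closed}, $-z_1$ belongs to the cone $Q_r$ of the system $z_1^3\le0$,
$z_1^2-1\le0$ on the line. By the same lemma, $-z_1$ has a multiplier at $0$. This is
impossible, because the only active gradient there is zero.
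\end{ex}

\end{document}
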